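\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mH}{\mathbb{H}}

\title{Exact composite empirical likelihood inference from dependent survey designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The composite empirical likelihood of Chaudhuri, Handcock and Rendall uses only first order inclusion probabilities and treats the sampled units as independent. We show that it nevertheless gives valid inference at every sample size under every strongly Rayleigh design. This class contains stratified, Poisson, rejective and Sampford sampling, and multi-stage designs built on them. Given a bound on the weighted observations, the one-sided likelihood ratio is itself a valid $p$-value. Moreover, Wilks' theorem holds as an exact inequality. After a continuity correction which is free of the design and the level, the usual Chi-squared critical value guarantees at least the nominal coverage. With population level information and nuisance parameters, we obtain confidence sets of guaranteed coverage which are, to first order, no longer than the Wald interval of the composite estimator. The proofs rest on two properties of strongly Rayleigh samples. Their order statistics are positively associated, and the cumulant function of every linear statistic is a mixture of Bernoulli cumulant functions.
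\end{abstract}

\maketitle

\section{Introduction}

Users of survey data usually receive a weight for each observation and little else about the design. Joint inclusion probabilities are rarely published, and stratum labels are often withheld. Yet the units are seldom drawn independently. One would like a likelihood which can be computed from the weights, which accepts population level information, and whose confidence statements are correct under the design that was actually used.

Empirical likelihood \citep{owen} offers two candidates. The pseudo-empirical likelihood of \citet{chensitter} puts the weights in the objective function, and its ratio statistic has to be rescaled by a design effect \citep{wurao}. \citet{chr} instead start from the sample distribution of \citet{pkr}. Their \emph{composite empirical likelihood} (CE) multiplies the marginal sample densities, and the weights enter through the constraints. They propose it as a surrogate for the true likelihood under dependent selection, but their theory is asymptotic and assumes independent summands. Likelihoods of the same form were studied by \citet{kim}, \citet{chenkim} and \citet{bergertorres}, again through limit theorems. Efficiency bounds are given by \citet{mtk} and \citet{chiba}. Some structural condition on the design cannot be avoided, since low order inclusion probabilities do not even determine whether a normal limit exists \citep{chen26}.

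For independent data much is known in finite samples. \citet{romanowolf} and \citet{austern} construct intervals for a bounded mean which are both valid and asymptotically efficient. \citet{vlassis} establish the validity of the test of \citet{gaffke}. For the binomial law, \citet{zubkov} show that the signed root of the likelihood ratio obeys a Gaussian tail bound after a shift by one count. Closest to our work, \citet{zhuduchi} prove that the non-parametric likelihood ratio of \citet{wangzhao} is a valid $p$-value for a nonnegative mean; see also \citet{ming}. These two papers require the null hypothesis to hold for each observation conditionally on all the others. This fails under stratification and under sampling without replacement.

For dependent designs, exponential inequalities were obtained by \citet{pemantleperes}, \citet{bertail} and \citet{fosterhart}. They are expressed through worst-case or unknown population variances and do not recover the normal quantile. The data-adaptive intervals of \citet{waudby} and \citet{shekhar} cover simple random sampling.

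In this paper we give a finite sample theory for the CE ratio under all strongly Rayleigh designs. The starting point is that the dual form of this likelihood is a product over the sampled units. Its expectation is therefore a value of the generating polynomial of the design. To our knowledge, the results give the first confidence sets for these designs which need no joint inclusion probabilities, are valid at every sample size, and have the first order length of the usual Wald interval.

Section \ref{sec:spec} specifies the model and the designs. Section \ref{sec:main} contains the two main theorems and examines their sharpness. Population level information is incorporated in Section \ref{sec:pop}. All proofs are in the Appendix.

\section{Model and Design Specification}\label{sec:spec}

\subsection{Model specification}
The population $\cP=\{1,\ldots,N\}$ carries values $V_1,\ldots,V_N$. These are fixed, except in Corollary \ref{cor:super}. The parameter $\theta_0$ and the population level information are described by
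\begin{equation}\label{eq:model}
\sum_{i\in\cP}\psi_{\theta_0}(V_i)=0,\qquad \sum_{i\in\cP}h(V_i)=0,
\end{equation}
for known functions $\psi_\theta$ and $h$. We write $\varphi$ and $\Pb$ for the standard normal density and upper tail probability.

\subsection{Design specification}
The sample $\cS$ is a random subset of $\cP$, or a random multiset of bounded size. Let $\pi_i$ be the expected number of times that unit $i$ is drawn. The generating polynomial of the design is $p(z)=E\prod_{i\in\cS}z_i$.

\medskip
\noindent{\bf Assumption 1: Stability of the design.} $p(z)\ne0$ whenever all the $z_i$ have positive imaginary part.
\medskip

We call such a design \emph{stable}. For subsets this is the strongly Rayleigh property of \citet{bbl}. Poisson sampling and unequal probability sampling with replacement are stable, since $p$ is then a product of linear forms with nonnegative coefficients. Simple random, rejective, Sampford and ordered pivotal sampling are stable \citep{brandenjonasson}. Independent sampling in strata multiplies the polynomials, so it preserves stability, even with one unit per stratum.

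Multi-stage designs are included when the first stage is stable and the primary units are subsampled independently, by arbitrary designs fixed in advance. Take as units the pairs $(i,k)$ of a primary unit and one of its possible subsamples, the latter having probability $q_{ik}$. This replaces $z_i$ by $\sum_kq_{ik}z_{ik}$, which preserves stability. The results below then apply to the estimated totals of the primary units.

We use three facts from \citet[Sections 3 and 4]{bbl}.
\begin{enumerate}
\item[(S1)] Homogenization and polarization preserve stability. That is, by adding dummy units and splitting units into copies, a stable design can be realized as a stable design on subsets of a fixed size $n$. We call the latter \emph{standard}.
\item[(S2)] A standard design remains standard after conditioning on the inclusion or exclusion of a unit. It also remains standard after \emph{tilting}, that is, multiplying the probability of each $S$ by $\exp(\sum_{i\in S}w_i)$ and normalizing.
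\item[(S3)] The inclusion indicators of a standard design are negatively associated. That is, increasing functions of disjoint sets of indicators are non-positively correlated.
\end{enumerate}
For a standard design $p$ is homogeneous. Hence it does not vanish when all $z_i$ lie in any one open half-plane whose boundary passes through the origin.

\begin{lem}\label{lem:roots}
For a standard design and $x\in\mathbb{R}^N$, there are real $\xi_1,\ldots,\xi_n\ge\min_ix_i$ such that $\sum_j\xi_j=\sum_i\pi_ix_i$ and $p(\mathbf 1+\kappa x)=\prod_j(1+\kappa\xi_j)$ for all $\kappa$. For $z\in[0,\infty)^N$ we have $p(z)\le(\sum_i\pi_iz_i/n)^n$, and hence
\begin{equation}\label{eq:EI}
p(z)\le\exp\Big\{\sum_i\pi_i(z_i-1)\Big\}.
\end{equation}
\end{lem}

This lemma is known. Its first inequality is the entropic independence of \citet{anari}. It controls the likelihood at one fixed value of the Lagrange multiplier. The next two lemmas allow us to maximize over the multiplier and to reach the normal tail.

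Call a function of $n$-subsets of $\cP$ \emph{monotone} if it does not decrease when a sampled unit is exchanged for an unsampled unit with a larger label.

\begin{lem}\label{lem:assoc}
Under a standard design, any two monotone functions of $\cS$ are nonnegatively correlated.
\end{lem}

Thus negative dependence among the inclusions produces positive dependence among the order statistics.

A \emph{linear statistic of span $\beta>0$} is a variable $W=a_0+\sum_{i\in\cS}a_i$ with $|a_i-a_j|\le\beta$ for all $i,j\in\cP$.

\begin{lem}\label{lem:bern}
Under a standard design, let $W$ be a linear statistic of span $\beta$, with variance $\sigma^2$ and $K(\zeta)=\log Ee^{\zeta W}$. There are a real $g_0$ and a finite positive measure $\omega$ on $(0,1)$ such that
\begin{equation}\label{eq:rep}
K(\zeta)=g_0\zeta+\int\log(1-\rho+\rho e^{\beta\zeta})\,d\omega(\rho),\qquad |\operatorname{Im}\zeta|<\pi/\beta.
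\end{equation}
Consequently:
\begin{enumerate}
\item $|K'''|\le\beta K''$ on the real line;
\item if $\sigma>0$, the Kolmogorov distance between $(W-EW)/\sigma$ and $N(0,1)$ is at most $4\beta/\sigma$;
\item if $Ee^W\le1$, then $Pr(W\ge t+25\beta)\le\Pb(\sqrt{2t})$ for all $t>0$.
\end{enumerate}
\end{lem}

Normal approximation from zero-free regions, as in part 2, was studied by \citet{glp} and \citet{michelen}. Part 3 restores the factor missing from the Chernoff bound, in the spirit of \citet{talagrand} and \citet{zubkov}.

\subsection{The composite empirical likelihood ratio}
When the conditional visibilities equal the inclusion probabilities, the log-likelihood of \citet{chr} for weights $w$ on the sample is
\[
L_{CE}(w)=\sum_{i\in\cS}\log w_i-|\cS|\log\sum_{i\in\cS}\pi_iw_i.
\]
Let $\psi_\theta$ be scalar, let all $\pi_i$ be positive, and put $x_i=x_i(\theta)=\psi_\theta(V_i)/(b\pi_i)$ for a constant $b>0$. The substitution $q_i\propto\pi_iw_i$ turns $L_{CE}$ into an ordinary empirical log-likelihood. So the constraint $\sum_{\cS}w_i\psi_\theta(V_i)=0$ lowers its maximum by
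\[
\sup_\kappa\sum_{i\in\cS}\log(1+\kappa x_i),
\]
where $\kappa$ ranges over the values which keep all factors positive.

\medskip
\noindent{\bf Assumption 2: A known bound.} The constant $b$ is such that $|x_i(\theta_0)|\le1$ for all $i\in\cP$.
\medskip

Some condition of this kind is needed for any informative guarantee about a mean \citep{bahadur}. For a proportion, any upper bound on the design weights serves as $b$.

For a vector $x$ and a number $\mu$, define
\begin{gather*}
\Lambda(\kappa)=\sum_{i\in\cS}\log(1+\kappa x_i)-\kappa\mu,\\
\ell(x,\mu)=\max_{0\le\kappa\le1}\Lambda(\kappa),\qquad
\ell^\star(x,\mu)=\max_{0\le\kappa\le1/2}\{\Lambda(\kappa)-100\kappa\}.
\end{gather*}
The CE log-likelihood ratio equals $\max\{\ell(x,0),\ell(-x,0)\}$ whenever its multiplier lies in $[-1,1]$. The term $100\kappa$ is a continuity correction, which moves the hypothesized total of $\psi$ by $100b$. If the weights are of order $N/n$, this moves a mean by $O(1/n)$.

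\section{Finite sample properties of the likelihood ratio}\label{sec:main}

In the next two theorems there is no restriction on the sample size, the sampling fractions, the number of strata or the variance.

\begin{thm}\label{thm:p}
Suppose Assumption 1 holds, $x_i\ge-1$ for all $i$, and $\mu=\sum_{\cP}\pi_ix_i$. Then
\[
Pr\{\ell(x,\mu)\ge t\}\le e^{-t}\qquad\text{for all }t>0.
\]
\end{thm}

Thus the likelihood ratio $e^{-\ell}$ is a valid $p$-value. Nothing is lost through the dependence or through the maximization. The second theorem replaces the exponential tail by the one which Wilks' theorem predicts.

\begin{thm}\label{thm:wilks}
Suppose Assumption 1 holds, $|x_i|\le1$ for all $i$, and $\mu=\sum_{\cP}\pi_ix_i$. Then
\[
Pr\{2\ell^\star(x,\mu)\ge z^2\}\le\Pb(z)\qquad\text{for all }z>0.
\]
\end{thm}

At $\theta_0$ we have $\mu=0$ by \eqref{eq:model}. Applying the theorems to $x$ and $-x$ gives the following.

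\begin{cor}\label{cor:ci}
Under Assumptions 1 and 2, each of the sets
\[
\Big\{\theta:\max_\pm\ell(\pm x(\theta),0)<\log(2/\alpha)\Big\},\qquad
\Big\{\theta:2\max_\pm\ell^\star(\pm x(\theta),0)<\chi^2_{1,1-\alpha}\Big\}
\]
contains $\theta_0$ with probability at least $1-\alpha$. Here $\theta$ ranges over the values with $|x_i(\theta)|\le1$ for all $i\in\cS$.
\end{cor}

The superpopulation parameter of \citet{chr} can be treated as well, using their conditional visibilities $\nu_i=E[\pi_i\mid V_i]$.

\begin{cor}\label{cor:super}
Let the population be random with $E\psi_{\theta_0}(V_i)=0$, and let Assumption 1 hold given the population. Put $x_i=\psi_\theta(V_i)/(b\nu_i)$. Suppose that Assumption 2 holds, that $\pi_i\le\bar\pi$ for a constant $\bar\pi$, and that the products $\pi_ix_i(\theta_0)$ are independent. If the argument $0$ in Corollary \ref{cor:ci} is replaced by $\bar\pi\sqrt{2N\log(2/\delta)}$, each set has coverage at least $1-\alpha-\delta$.
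\end{cor}

The products are independent if the pairs $(\pi_i,V_i)$ are, or if $\nu_i=\pi_i$ and the $V_i$ are independent. For fixed $\delta$, the added term is $o(\sqrt n)$ when $\bar\pi$ is of order $n/N$ and $n/N\to0$.

\subsection{Sharpness of the bounds}

\begin{prop}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item For every $n$ and $t$, equality holds in Theorem \ref{thm:p} for some design of size $n$ and some $x$.
\item Theorem \ref{thm:wilks} fails, for arbitrarily large $n$, if $100$ is replaced by a number below $1$. It also fails, with any constant in place of $100$, if $\kappa$ ranges over $[0,1]$.
\item If the conclusion of Theorem \ref{thm:p} holds for every union of independent copies of a design, then that design satisfies \eqref{eq:EI}. Conversely, for any design satisfying \eqref{eq:EI}, and $x,\mu$ as in Theorem \ref{thm:wilks},
\[
Pr\Big\{\max_{0\le\kappa\le1/2}\Lambda(\kappa)\ge t\Big\}\le3e^{-t}.
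\]
\item Both theorems fail for some fixed size designs with $\pi_{ij}\le\pi_i\pi_j$ for all $i\ne j$.
\end{enumerate}
\end{prop}

So the classical Sen--Yates--Grundy condition does not justify the composite likelihood. The inequality \eqref{eq:EI} is necessary, and for bounded data and multipliers it is sufficient up to a factor of three.

\section{Incorporating population level information}\label{sec:pop}

Now let $\theta\in\Theta$ be a vector, let $\psi_\theta$ have the same dimension, and let $h$ be vector valued. We seek a confidence set for the first coordinate $\theta_{0,1}$. The design is stable and has fixed size $n$. Put
\[
X_i(\theta)=\begin{pmatrix}X_i^\psi(\theta)\\ X_i^h\end{pmatrix}=\frac{n}{N\pi_i}\begin{pmatrix}\psi_\theta(V_i)\\ h(V_i)\end{pmatrix}.
\]
Let $T_i(\theta)\in\mathbb{R}^d$ list the entries of $X_i$, $\partial X_i^\psi/\partial\theta$ and $X_iX_i^T$. A bar denotes the average over $\cS$. Then
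\[
E\bar T(\theta_0)=(0,\mG,\Omega),\qquad \Omega=\begin{pmatrix}\mG^\star&\mK\\ \mK^T&\mH\end{pmatrix},
\]
which defines these matrices. In this notation the covariance formula of \citet{chr} reads
\[
\mathcal V_{CE}=\mG^{-1}(\mG^\star-\mK\mH^{-1}\mK^T)(\mG^T)^{-1}.
\]
Its first diagonal entry is $\mathcal V_{11}=u^T\Omega u$, where $u=u(\mG,\Omega)$ is given by $u^T=e_1^T\mG^{-1}(I,\,-\mK\mH^{-1})$.

In place of Assumption 2, suppose that a known $b$ bounds $\|X_i(\theta)\|$ and $\|T_i(\theta)\|_\infty$ for all $i$ and $\theta$. Fix $0<\delta<\alpha<1$, and define
\[
\epsilon=b\sqrt{2\log(2d/\delta)/n},\qquad \Pb(z)=(\alpha-\delta)/2.
\]
We use a two-step construction of the type introduced by \citet{bergerboos}; see also \citet{zivot}.
\begin{enumerate}
\item Keep the triples $(\theta,\mG',\Omega')$ with $\|\bar T(\theta)-(0,\mG',\Omega')\|_\infty\le\epsilon$.
\item If $u'=u(\mG',\Omega')$ is defined, put $x_i=u'^TX_i(\theta)/(b\|u'\|)$, and discard the triple when $2\max_\pm\ell^\star(\pm x,0)\ge z^2$.
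\end{enumerate}
Let $\mathcal C$ be the set of values of $\theta_1$ among the remaining triples.

For the statement about length, consider a sequence of populations and designs with $n\to\infty$. We keep $b$, $\alpha$, $\Theta$, the dimensions and a constant $c_0>0$ fixed, and assume the following.
\begin{enumerate}
\item[A.1.] $\Theta$ is compact and convex, and contains the ball of radius $c_0$ about $\theta_0$. The second derivatives of the $X_i$ are uniformly bounded.
\item[A.2.] $\|E\bar X(\theta)\|\ge c_0\|\theta-\theta_0\|$ on $\Theta$, and the eigenvalues of $\Omega$ are at least $c_0$.
\end{enumerate}

\begin{thm}\label{thm:pop}
In the above setting, $Pr(\theta_{0,1}\in\mathcal C)\ge1-\alpha$ for every $n$. Suppose in addition that A.1 and A.2 hold and $\delta=1/n$. Then, with probability tending to one, the CE equations
\[
\sum_{i\in\cS}\frac{X_i(\theta)}{1+\kappa^TX_i^h}=0
\]
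have a root $(\hat\theta_{CE},\hat\kappa)=(\theta_0,0)+O_p(n^{-1/2})$, and
\[
\sup_{\vartheta\in\mathcal C}|\vartheta-\hat\theta_{CE,1}|\le\Pb^{-1}(\alpha/2)\sqrt{\mathcal V_{11}/n}+O_p\Big(\frac{\log n}{n}\Big).
\]
\end{thm}

The set $\mathcal C$ therefore retains the whole reduction $\mK\mH^{-1}\mK^T$ due to the population level information. Sampling with replacement is stable, and under it $\hat\theta_{CE,1}$ is asymptotically normal with variance $\mathcal V_{11}/n$. So the leading constant cannot be lowered.

\section{Discussion}

We have shown that the composite empirical likelihood does not need to approximate the true likelihood in order to be valid. Under a stable design, ignoring the dependence errs on the safe side. The analyst needs the weights, a bound on the weighted observations and, in a multi-stage survey, the grouping into primary units. The strata and the selection algorithm need not be known, and no members of a cluster have to be discarded.

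The results have limitations. The intervals are conservative when stratification is effective or the sampling fractions are large. Systematic sampling of primary units is in general not stable. Corollary \ref{cor:super} treats the visibilities as known, and we have not considered joint regions with several degrees of freedom.

The constant $100$ is crude. At the $95\%$ level, Theorem \ref{thm:p} replaces the critical value $3.84$ by $7.38$ and needs no other correction. In moderate samples it will give the shorter interval. The best constant in Theorem \ref{thm:wilks} lies between $1$ and $100$, and we have not determined it.

\appendix
\section{Proofs}

In the proofs of Theorems \ref{thm:p} and \ref{thm:wilks} we take the design to be standard, by (S1). Copies of a unit inherit its $x_i$ and dummy units get $x_i=0$. This changes neither $\mu$ nor the law of $\Lambda$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:roots}}
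\begin{proof}
The polynomial $s\mapsto p(s\mathbf 1+x)$ is monic of degree $n$, and its next coefficient is $\sum\pi_ix_i$. It has no non-real zeros by stability, and it is positive for $s>-\min x_i$. Write it as $\prod_j(s+\xi_j)$. The first claim follows by homogeneity.

For $x=z\ge0$ we get $p(z)=\prod\xi_j$ with all $\xi_j\ge0$, and the arithmetic--geometric mean inequality applies. Finally, \eqref{eq:EI} follows from $y\le e^{y-1}$ and $\sum\pi_i=n$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:assoc}}
\begin{proof}
We use induction on $N$, in the manner of \citet{harris} and \citet{federmihail}. The case $N=1$ is trivial. Let $f$ and $g$ be monotone, and let $I$ indicate $N\in\cS$. Given $I$, the rest of the sample follows a standard design on $\{1,\ldots,N-1\}$, and $f$ and $g$ are monotone functions of it. So $\operatorname{Cov}(f,g\mid I)\ge0$. If $I$ is constant we are done.

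Otherwise, let $S^1$ and $S^0$ have the laws of $\cS$ given $I=1$ and $I=0$. By (S3), $S^1\setminus\{N\}$ is stochastically smaller than $S^0$ under inclusion. By Strassen's theorem they can be coupled so that $S^1\setminus\{N\}\subset S^0$. These sets have sizes $n-1$ and $n$, so $S^1$ arises from $S^0$ by exchanging one unit for the unit $N$. Hence $E[f\mid I]$ and $E[g\mid I]$ are both nondecreasing in $I$, and their covariance is nonnegative. The law of total covariance completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:p}}
\begin{proof}
The argument is a continuous analogue of the demimartingale maximal inequality of \citet{newmanwright}. A related stopping argument for symmetric polynomials appears in \citet{ming}.

Label the units so that $x_1\le\cdots\le x_N$, and put $M_\kappa=e^{\Lambda(\kappa)}$. By Lemma \ref{lem:roots},
\[
Z(\kappa)=EM_\kappa=\prod_j(1+\kappa\xi_j)e^{-\kappa\xi_j},\qquad \xi_j\ge-1.
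\]
Each factor is nonnegative and nonincreasing on $[0,1]$, so $Z'\le0$ there.

Let $\tau$ be the first $\kappa\in[0,1]$ with $M_\kappa\ge e^t$, and let $\tau=\infty$ if there is none. Fix $\kappa<1$, and let $Pr_\kappa$ be the design tilted by $M_\kappa$, which is standard. The function
\[
\Lambda'(\kappa)=\sum_{i\in\cS}\frac{x_i}{1+\kappa x_i}-\mu
\]
is monotone. So is $1\{\tau\le\kappa\}$, because every $M_{\kappa'}$ is monotone. Lemma \ref{lem:assoc} gives
\[
E[M'_\kappa;\tau>\kappa]=Z(\kappa)E_\kappa[\Lambda'(\kappa);\tau>\kappa]
\le Z(\kappa)E_\kappa[\Lambda'(\kappa)]Pr_\kappa(\tau>\kappa)=Z'(\kappa)Pr_\kappa(\tau>\kappa)\le0.
\]
Therefore
\[
e^tPr(\tau\le1)\le EM_{\tau\wedge1}=1+\int_0^1E[M'_\kappa;\tau>\kappa]\,d\kappa\le1.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:bern}}
\begin{proof}
For \eqref{eq:rep} and parts 1 and 2 we rescale to $\beta=1$. Since the sample size is fixed, we may also take $a_0=0$ and $a_j\in[0,1]$.

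\emph{The representation.} Put $z_j=e^{\zeta a_j}$. If $|\operatorname{Im}\zeta|<\pi$, these points lie in an open half-plane. So $K(\zeta)=\log p(z)$ is analytic in this strip.

Let $y=\operatorname{Im}\zeta\in(0,\pi)$. For $v\in(0,1)$, let $q_v(s)$ be the value of $p$ when each $z_j$ with $a_j>v$ is multiplied by $s$. Since $a_j=\int_0^11\{a_j>v\}\,dv$,
\[
K'(\zeta)=\sum_ja_j\frac{z_j\partial_jp(z)}{p(z)}=\int_0^1\frac{q_v'(1)}{q_v(1)}\,dv.
\]
Suppose $\arg s=-\phi\in(-\pi,0)$. The coordinates then have arguments $ya_j-\phi$ for $a_j>v$, and $ya_k$ for $a_k\le v$. Within each group these differ by less than $\pi$. Between the groups the difference is $y(a_j-a_k)-\phi\in(-\pi,\pi)$. So the coordinates lie in an open half-plane, and $q_v(s)\ne0$.

Thus every zero $s_l$ of $q_v$ has $\operatorname{Im}s_l\ge0$. It follows that $q_v'(1)/q_v(1)=\sum_l(1-s_l)^{-1}$ has nonnegative imaginary part.

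Hence $g(s)=K'(\log s)$ is analytic off $(-\infty,0]$ and has nonnegative imaginary part on the upper half-plane. It maps $(0,\infty)$ into $[0,n]$. Such a function is a bounded complete Bernstein function, so
\[
g(s)=g_0+\int_{(0,\infty)}\frac{s}{s+r}\,d\tilde\omega(r)
\]
for a finite positive measure $\tilde\omega$ \citep[Theorem 6.2]{ssv}. Put $\rho=1/(1+r)$ and integrate from $K(0)=0$ to obtain \eqref{eq:rep}.

\emph{Part 1.} Write $\bar\rho=1-\rho$. The second and third derivatives of the integrand in \eqref{eq:rep} are
\[
\frac{\rho\bar\rho e^\zeta}{(\bar\rho+\rho e^\zeta)^2}\qquad\text{and}\qquad
\frac{\rho\bar\rho e^\zeta(\bar\rho-\rho e^\zeta)}{(\bar\rho+\rho e^\zeta)^3}.
\]
For real $\zeta$ the first dominates the modulus of the second.

\emph{Part 2.} For $|y|\le1$, the same formulas give $|K'''(iy)|\le\sigma^2/\cos^3(1/2)\le3\sigma^2/2$. Hence
\[
\big|Ee^{iy(W-EW)}-e^{-\sigma^2y^2/2}\big|\le\tfrac14\sigma^2|y|^3e^{-\sigma^2y^2/4}.
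\]
By Esseen's smoothing inequality \citep[Section XVI.3]{feller}, the Kolmogorov distance is at most
\[
\frac1\pi\int_{-1}^1\frac{\sigma^2y^2}{4}e^{-\sigma^2y^2/4}\,dy+\frac{24}{\pi\sigma\sqrt{2\pi}}\le\frac{0.57+3.05}{\sigma}\le\frac4\sigma.
\]

\emph{Part 3.} Put $U=W/\beta$ and $w=t/\beta$, and let $K$ now be the cumulant function of $U$. We may assume $w<\max U$. Since $EU\le0<w$, there is $\eta>0$ with $K'(\eta)=w$. Define $s,r>0$ by
\[
s^2=K''(\eta),\qquad r^2/2=\eta w-K(\eta).
\]
By convexity, $r^2/2\ge\beta w-K(\beta)\ge t$. So it suffices to show $Pr(U\ge w+25)\le\Pb(r)$.

Let
\[
m(y)=e^{y^2/2}\Pb(y)=\int_0^\infty e^{-yv}\varphi(v)\,dv.
\]
On $(0,\infty)$, $m(y)$ decreases and $ym(y)$ increases. By part 1, $r^2=2\int_0^\eta vK''(v)\,dv\le\eta^2s^2e^\eta$. Therefore $m(r)\ge e^{-\eta/2}m(\eta s)$.

Let $E_\eta$ refer to the design tilted by $e^{\eta U}$, under which $U$ has mean $w$ and variance $s^2$. Then
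\[
Pr(U\ge w+25)=e^{-r^2/2}J,\qquad J=E_\eta[e^{-\eta(U-w)};U-w\ge25].
\]
It remains to prove $J\le e^{-\eta/2}m(\eta s)$.

If $s\le25$, Cantelli's inequality gives $J\le\frac12e^{-25\eta}$. Jensen's inequality gives $m(\eta s)\ge\frac12e^{-0.8\eta s}\ge\frac12e^{-20\eta}$, which suffices.

If $s>25$, apply part 2 to the tilted design. The integrand of $J$ has total variation $2e^{-25\eta}$, so
\[
J\le\int_{25/s}^\infty e^{-\eta sv}\varphi(v)\,dv+\frac{8e^{-25\eta}}s.
\]
On the other hand, $e^{-\eta/2}m(\eta s)\ge\int_{1/(2s)}^\infty e^{-\eta sv}\varphi(v)\,dv$. The claim follows, since
\[
\int_{1/(2s)}^{25/s}e^{-\eta sv}\varphi(v)\,dv\ge e^{-25\eta}\,\frac{0.34\cdot25-0.2}{s}\ge\frac{8e^{-25\eta}}s.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:wilks}}
\begin{proof}
Put $t=z^2/2$. We may assume that some $\pi_ix_i\ne0$, since otherwise $\ell^\star=0$.

\emph{Step 1: reduction to two linear statistics.} Let
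\[
k(u)=\log(1+u)-\frac u{1+u}=\int_0^u\frac{v\,dv}{(1+v)^2}.
\]
On $[-\frac12,\frac12]$ this function is convex and $0\le k(u)\le2u^2$. The quantity
\[
D(\lambda)=\sum_{i\in\cP}\pi_i(1+\lambda x_i)k(\lambda x_i)
\]
is continuous and vanishes at $0$. If $D(1/2)\ge t$, choose $\lambda\in(0,1/2]$ with $D(\lambda)=t$. Otherwise take $\lambda=1/2$. This $\lambda$ is not random. Write $D=D(\lambda)\in(0,t]$ and
\[
W=\Lambda(\lambda),\qquad Y=\sum_{i\in\cS}k(\lambda x_i),\qquad H(y)=y\log(y/D)-y+D.
\]
By \eqref{eq:EI}, $Ee^W\le1$. The statistic $W$ has span $2.2\lambda$, since $\log\{(1+\lambda)/(1-\lambda)\}\le2.2\lambda$.

As a function of $\log\rho$, the expression $\rho^{-1}\log(1+\rho u)$ has derivative $-k(\rho u)/\rho$. This derivative is nonincreasing while $|\rho u|\le1/2$, because $k$ is convex and $k(0)=0$. The tangent at $\rho=1$ therefore gives
\[
\rho^{-1}\Lambda(\rho\lambda)\le W-Y\log\rho\qquad\text{for }0<\rho\lambda\le1/2.
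\]
Suppose $\Lambda(\kappa)-c\kappa\ge t$ for some $c\ge0$ and $\kappa\in(0,1/2]$. With $v=\log(\lambda/\kappa)$ we obtain
\begin{equation}\label{eq:lin}
W+R\ge t+c\lambda,\qquad R=vY-t(e^v-1).
\end{equation}
If $D=t$, maximizing over $v$ shows that $R\le H(Y)$. If $D<t$, then $v\ge0$, so again $R\le vY-D(e^v-1)\le H(Y)$. In the latter case, $R>0$ also forces $Y>t$.

\emph{Step 2: a joint bound for $W$ and $Y$.} For $y>D$ let $B_y=\{Y\ge y\}$, and for $0<y<D$ let $B_y=\{Y\le y\}$. Put
\[
s=\frac{\log(y/D)}{2\lambda^2},\qquad \xi=\frac{H(y)}{2\lambda^2},\qquad a_i=\log(1+\lambda x_i),\qquad w_i=a_i+sk(\lambda x_i).
\]
By convexity of the exponential and $0\le k(\lambda x_i)\le2\lambda^2$,
\[
\sum\pi_i(e^{w_i}-1)-\lambda\mu=\sum\pi_i(1+\lambda x_i)\big(e^{sk(\lambda x_i)}-1\big)\le\frac{y-D}{2\lambda^2}=sy-\xi.
\]
Let $\Delta=\sum\pi_i(e^{w_i}-1)-\log p(e^w)$, which is nonnegative by \eqref{eq:EI}. Let $Pr_w$ be the design tilted by $w$. Since $s(Y-y)\ge0$ on $B_y$, for any interval $I$ we have
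\begin{equation}\label{eq:chernoff}
E[e^W;B_y,\,W\in I]\le e^{-sy}E[e^{W+sY};W\in I]\le e^{-\xi}e^{-\Delta}Pr_w(W\in I).
\end{equation}
We claim that if $I$ has length $\lambda$ and $\xi\ge1$, then
\begin{equation}\label{eq:local}
e^{-\Delta}Pr_w(W\in I)\le\min\big\{1,\,90\sqrt{\xi/D}\big\}.
\end{equation}
The bound $1$ is clear. If $|\log(y/D)|>\lambda/2$, then
\[
H(y)=D\int_0^{\log(y/D)}ve^v\,dv\ge De^{-1/4}\lambda^2/8.
\]
So $\xi\ge D/21$, and \eqref{eq:local} holds.

Otherwise $|s|\le1/(4\lambda)$. Regard $w=a+sk(u)$ as a function of $a=\log(1+u)$, for $|u|\le\lambda$. It vanishes at $0$, and its slope $1+su/(1+u)$ lies in $[\frac12,\frac32]$. In particular, $\sum_{\cS}w_i$ has span $1.65$. Let $\sigma^2$ be its variance under $Pr_w$.

For a standard design, the variance of $\sum_{\cS}a_i$ is $\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(a_i-a_j)^2$, and the coefficients are nonnegative by (S3). Applied to $Pr_w$, this shows that $W$ has standard deviation at least $2\sigma/3$. Part 2 of Lemma \ref{lem:bern} gives
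\[
Pr_w(W\in I)\le\frac{0.4\lambda+8\cdot2.2\lambda}{2\sigma/3}\le\frac{13.5}{\sigma}.
\]
This proves \eqref{eq:local} when $\sigma^2\ge D/40$.

Now let $\sigma^2<D/40$. The cumulant function of $\sum_{\cS}w_i$ has second derivative $\sigma^2$ at $1$. Part 1 of Lemma \ref{lem:bern} and Taylor's formula give
\[
\log p(e^w)-\sum\pi_iw_i\le\tfrac12e^{1.65}\sigma^2\le2.7\sigma^2.
\]
Moreover,
\[
e^{w_i}-1-w_i\ge e^{a_i/2}-1-\frac{a_i}2\ge\frac{a_ie^{a_i}-e^{a_i}+1}7=\frac{(1+\lambda x_i)k(\lambda x_i)}7.
\]
The first inequality uses the bound on the slope. The second follows by comparing second derivatives, since $(1+a)e^{a/2}\le7/4$ for $a\le\log(3/2)$. Hence $\Delta\ge D/7-2.7\sigma^2\ge D/14$, and $e^{-\Delta}\le2/\sqrt D$. This completes the proof of \eqref{eq:local}.

Suppose further that $y\ge t$ whenever $D<t$. If $t\le2D$, then $90\sqrt{\xi/D}\le128\sqrt{\xi/t}$. If $t>2D$, then $\lambda=1/2$ and $\xi\ge2H(t)\ge(2\log2-1)t$, so $128\sqrt{\xi/t}\ge1$. In both cases the right side of \eqref{eq:local} is at most
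\begin{equation}\label{eq:local2}
\min\big\{1,\,128\sqrt{\xi/t}\big\}\le130\sqrt{\xi/(1+t)}.
\end{equation}

\emph{Step 3: summation.} Let $A=\{\ell^\star\ge t\}$. By part 3 of Lemma \ref{lem:bern}, and because $e^{y^2/2}\Pb(y)$ decreases,
\begin{equation}\label{eq:first}
Pr(W\ge t+56\lambda)\le\Pb(\sqrt{2t+2\lambda})\le e^{-\lambda}\Pb(z)\le(1-\lambda/2)\Pb(z).
\end{equation}
The smaller values of $W$ are covered by the intervals
\[
I_j=[t+(99-j)\lambda,\ t+(100-j)\lambda),\qquad j\ge44.
\]
On $A\cap\{W\in I_j\}$, inequality \eqref{eq:lin} with $c=100$ gives $H(Y)>j\lambda$, and also $Y>t$ if $D<t$. So this event is contained in the union of at most two events $B_y$. Each of them has $\xi\ge j/(2\lambda)$, and has $y\ge t$ if $D<t$.

The standard bound $\Pb(z)\ge\varphi(z)/(1+z)$ implies $e^{-t}/\sqrt{1+t}\le4.35\,\Pb(z)$. Also $j\lambda\le\xi/2$ and $\sqrt\xi\le e^{\xi/4}$. By \eqref{eq:chernoff}--\eqref{eq:local2}, each of these events satisfies
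\[
Pr(B_y,\,W\in I_j)\le e^{-t+j\lambda}\,e^{-\xi}\,\frac{130\sqrt\xi}{\sqrt{1+t}}\le566\,\Pb(z)\,e^{-j/(8\lambda)}.
\]
Summing over $j\ge44$ and using $\lambda\le1/2$, we find
\[
Pr(A,\,W<t+56\lambda)\le\frac{1132\,e^{-5.5/\lambda}}{1-e^{-1/4}}\Pb(z)\le5200\cdot2\lambda e^{-11}\,\Pb(z)\le\frac\lambda2\Pb(z).
\]
Adding \eqref{eq:first} gives $Pr(A)\le\Pb(z)$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:super}}
\begin{proof}
At $\theta_0$ the terms $\pi_ix_i$ are independent and bounded by $\bar\pi$. They have mean zero by the definition of $\nu_i$. By Hoeffding's inequality, $|\mu|\le\bar\pi\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta$. Both $\ell$ and $\ell^\star$ are nonincreasing in their second argument. Now apply Theorems \ref{thm:p} and \ref{thm:wilks} given the population.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:sharp}}
\begin{proof}
1. Draw one of two units in each of $n$ strata. Let $x=e^{t/n}-1$ with probability $e^{-t/n}$, and $x=-1$ otherwise. Then $\mu=0$, and $\Lambda(1)=t$ with probability $e^{-t}$.

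2. Use the same strata with $x=\pm1$ equally likely, and let $c$ replace $100$. If $n$ is odd and $c<1$, the corrected statistic is positive whenever $\sum_{\cS}x_i\ge1$. This has probability $1/2$, which exceeds $\Pb(z)$ for every $z>0$. If instead $\kappa=1$ is allowed, the statistic reaches $t=n\log2-c$ with probability at least $2^{-n}=e^{-t-c}$. This exceeds $\Pb(\sqrt{2t})$ for large $n$.

3. Take $m$ independent copies of the design, each with $x=z-\mathbf 1$. Then $\Lambda(1)\le Cm$ for a constant $C>0$, so
\[
\Big\{p(z)e^{-\sum\pi_i(z_i-1)}\Big\}^m=Ee^{\Lambda(1)}\le1+\int_0^{Cm}e^tPr(\ell\ge t)\,dt\le1+Cm.
\]
Letting $m\to\infty$ gives \eqref{eq:EI}.

For the converse, note that \eqref{eq:lin} and \eqref{eq:chernoff} use no property of the design other than \eqref{eq:EI}. Taking $I=\mathbb{R}$ gives $E[e^W;H(Y)>r]\le2e^{-2r}$ for $r>0$. By \eqref{eq:lin} with $c=0$, the required probability is at most
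\[
e^{-t}Ee^{W+H(Y)}\le e^{-t}\Big(1+\int_0^\infty2e^{-r}\,dr\Big)=3e^{-t}.
\]

4. Take two groups of three units and samples of size two. Give each pair within a group probability $1/9$, and each other pair probability $1/27$. Then $\pi_i=1/3$ and $\pi_{ij}\le\pi_i\pi_j$. Let $x=1$ on one group and $x=-1$ on the other.

Here $p(\mathbf 1+\kappa x)=1+\kappa^2/3$, which violates \eqref{eq:EI}. By part 3, Theorem \ref{thm:p} fails for some union of copies. Further, the variance of $\sum_{\cS}x_i$ is $8/3$, while $\sum_{\cS}x_i^2=2$. As the number of copies grows, the central limit theorem and a quadratic expansion show that $2\ell^\star$ converges in law to $\frac43\max(Z,0)^2$, with $Z\sim N(0,1)$. So Theorem \ref{thm:wilks} fails too.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:pop}}
\begin{proof}
By Lemma \ref{lem:roots}, the moment generating function of a sample total is at most its value under $n$ independent draws with probabilities $\pi_i/n$. So Hoeffding's bound holds for each coordinate of $\bar T$:
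\begin{equation}\label{eq:hoeff}
Pr\{|\bar T_k(\theta)-E\bar T_k(\theta)|>y\}\le2e^{-ny^2/(2b^2)}.
\end{equation}
Thus the true triple $(\theta_0,\mG,\Omega)$ fails the first step with probability at most $\delta$. Its vector $x$, when defined, is not random and satisfies $|x_i|\le1$ and $\sum\pi_ix_i=0$. By Theorem \ref{thm:wilks}, it fails the second step with probability at most $\alpha-\delta$. This proves the coverage.

Now assume A.1 and A.2, so that $\mG^{-1}$ and $\mH^{-1}$ are bounded. Divide the CE equations by $n$. At $(\theta_0,0)$ their value is $\bar X(\theta_0)=O_p(n^{-1/2})$, and their Jacobian is
\[
\begin{pmatrix}\mG&-\mK\\0&-\mH\end{pmatrix}+O_p(n^{-1/2}).
\]
Their second derivatives are bounded on a fixed neighborhood. The inverse function theorem gives a root within $O_p(n^{-1/2})$, with
\begin{equation}\label{eq:exp}
\hat\theta_{CE,1}=\theta_{0,1}-u^T\bar X(\theta_0)+O_p(1/n).
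\end{equation}

With $\delta=1/n$, $\epsilon^2$ is of order $\log n/n$ and $z=\Pb^{-1}(\alpha/2)+O(1/n)$. Applying \eqref{eq:hoeff} on a grid of mesh $1/n$ gives $\sup_\Theta\|\bar T-E\bar T\|=O_p(\epsilon)$. By A.2, uniformly over the triples kept in the first step,
\[
\theta=\theta_0+O_p(\epsilon),\qquad u'=u+O_p(\epsilon),\qquad \frac1n\sum_{i\in\cS}\{u'^TX_i(\theta)\}^2=\mathcal V_{11}+O_p(\epsilon).
\]
The derivative of $u^TE\bar X(\theta)$ at $\theta_0$ is $e_1^T$. So a Taylor expansion and \eqref{eq:exp} give
\[
u'^T\bar X(\theta)=\theta_1-\hat\theta_{CE,1}+O_p(\epsilon^2).
\]

Let such a triple also pass the second step. Put $Q=\sum_{\cS}x_i^2$, which is of order $n$, and take $\kappa=z/\sqrt Q$ in the definition of $\ell^\star$. Since $\log(1+v)\ge v-v^2/2-|v|^3$ for $|v|\le1/2$, we get
\[
\Big|\sum_{i\in\cS}x_i\Big|\le z\sqrt Q+z^2+100.
\]
Multiplying by $b\|u'\|/n$ gives $|u'^T\bar X(\theta)|\le z\sqrt{\mathcal V_{11}/n}+O_p(\epsilon^2)$, and the result follows.
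\end{proof}

\end{document}
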